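# LTLf Modulo Theories Is Decidable over an Infinite Term-Generated Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In Linear Temporal Logic Modulo Theories over finite traces (LTLf<sup>MT</sup>), unary functions model the keys of a database. When terms denote unboundedly many elements, one expects formulas to use them as counters, and the known decidability criteria for database theories exclude this situation through acyclicity or local finiteness. We show that local finiteness is not necessary. We construct a computable infinite structure with one constant and two unary bijections, in which every element is the value of a ground term, and over which satisfiability is decidable for the full logic. Quantifiers, comparisons across states and any number of variables are allowed. The same holds for a class of finite term-generated databases of unbounded size. The structures are built for this purpose, and we give no complexity bound. Two functions are the fewest possible, and adding one uninterpreted unary predicate makes the problem undecidable.

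## 1 Introduction

LTLf<sup>MT</sup> [Geatti et al., 2022] is a finite-trace temporal logic whose atoms are first-order formulas about the current and next values of some variables. One of its main applications is the verification of *data-aware processes*, which navigate a read-only database whose keys are modelled by unary functions. Satisfiability is semi-decidable over every decidable theory and undecidable over many, so one would like to know which theories admit a decision procedure.

The known positive results are of two kinds. Some restrict the formulas, for example to finite memory or bounded lookback [Geatti et al., 2023]. Others restrict the database theory, by requiring acyclic keys [Calvanese et al., 2020], amalgamation with bounded generated substructures [Bojańczyk et al., 2013], or local finiteness [Gianola et al., 2024; 2026]. All conditions of the second kind bound the number of records reachable from a given one. Without such a bound, chains of records normally serve as counters, as they do for numbers, lists and uninterpreted functions (see, e.g., [Mathur et al., 2024]). This suggests a general law: a theory of unary functions that is not locally finite has an undecidable temporal logic.

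We refute this law. Our main result is an infinite structure, generated from one constant by two unary functions, over which all of LTLf<sup>MT</sup> is decidable. A process can walk to any of its elements, store finitely many of them and evaluate first-order tests, and yet it is decidable whether the process can halt. To our knowledge, no infinite term-generated structure with unary functions was known to have this property.

The difficulty is nondeterminism. Deterministic programs can be confined to a bounded region by making elements of a group have small order [Cook and Rackoff, 1980; Stolboushkin and Taitslin, 1983]. A nondeterministic program can always leave the region. It can also move several variables along the same guessed path. Hofmann and Ramyaa [2013] use this to multiply in Cayley graphs, and to count in the graphs of Cook and Rackoff.

We treat the loops of a process in two opposite ways. Loops whose effects commute are given finite order. Loops whose effects do not commute are given so many additional paths that they forget the value of a variable. Either way, the process carries fewer values through time, and we can proceed by induction. The outcome is an algorithm that *settles* any given formula: it finds a family of structures on which the formula is always satisfiable or never satisfiable. The family is rich enough for the next formula to be settled inside it.

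The shape of the induction comes from the trap constructions of Cook and Rackoff. Imposing finite orders while keeping a free quotient of a finite-index subgroup is due to Lackenby [2007] and to Olshanskii and Osin [2008], following Baumslag and Pride [1978]. Olshanskii and Osin also iterate this step. We prove a version that keeps prescribed subgroups nonabelian. The addition of paths adapts the usual construction of highly transitive actions [Dixon, 1990; Hull and Osin, 2016].

Section 2 states the results. Section 3 introduces systems and substitutions, Section 4 shows how to settle one formula, and Section 5 builds the structure. Section 6 concludes. The lemmas of Section 4 are proved in the Appendix.

## 2 LTL Modulo Theories over Unary Functions

**Syntax and semantics.** We follow Geatti et al. [2022], with a single sort and with equality. Formulas are built from first-order formulas by $\land,\lor,\mathsf X,\widetilde{\mathsf X},\mathsf U,\mathsf R$, and temporal operators do not occur under quantifiers. Terms may contain $\bigcirc x$ and $\widetilde\bigcirc x$, both denoting the next value of the state variable $x$.

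A model is a nonempty finite sequence of assignments into one structure. At the last state, an atom containing $\bigcirc$ is false, and any other atom containing $\widetilde\bigcirc$ is true. A *theory* is a class of structures, and a formula is satisfiable modulo the theory if it has a model over some member.

**Local finiteness.** A theory in a finite signature is *locally finite* if, for each $n$, the substructures of its members generated by $n$ elements have bounded size. A structure is *term-generated* if every element is the value of a ground term. An infinite term-generated structure thus violates local finiteness already for $n=0$.

**Theorem 1.** *Consider the signature with a constant $c$ and unary functions $a,b$.*

1. *There is a computable, infinite, term-generated structure $M$, in which $a$ and $b$ are bijections, such that LTLf<sup>MT</sup> satisfiability over $M$ is decidable.*
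2. *There is a computable sequence of finite term-generated structures $D_0,D_1,\dots$ of unbounded size such that satisfiability modulo $\{D_j : j\ge0\}$ is decidable.*

*Moreover, from a formula $\phi$ one can compute $i$ such that, for all $j\ge i$, $\phi$ is satisfiable over $D_j$ if and only if it is satisfiable over $M$.*

The existence of a model of a given length is a first-order sentence. Item 1 therefore also gives decidability modulo the complete theory of $M$.

**Counters.** The standard counter argument shows that the signature in Theorem 1 can neither lose a function nor gain an uninterpreted predicate.

**Theorem 2.** *Let $\mathcal T$ be a theory with finitely many constants and $r\ge1$ unary functions that is not locally finite. After adding $r-1$ uninterpreted unary predicates, satisfiability of quantifier-free LTLf<sup>MT</sup> formulas modulo $\mathcal T$ is undecidable.*

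*Proof.* Let $f_1,\dots,f_r$ be the functions and $R_1,\dots,R_{r-1}$ the predicates. Put $s(x)=f_i(x)$ for the least $i$ with $R_i(x)$, and $s(x)=f_r(x)$ if there is none. The members of $\mathcal T$ contain arbitrarily long simple directed paths, and the predicates can make $s$ follow any such path.

Given a two-counter machine, we describe a formula that simulates it. Two variables $z\ne e$ keep their values. A third moves from $z$ along $s$ and must reach $e$. If it first does so after $n$ steps, then $z,s(z),\dots,s^n(z)$ are distinct and represent $0,\dots,n$.

A counter is tested by comparing it with $z$. It is incremented by applying $s$, provided it differs from $e$. A nonzero counter $x$ is decremented by walking from $z$ to the first $y$ with $s(y)=x$. The control state is encoded by which of some further variables equal $z$. The formula requiring a halting run is satisfiable if and only if the machine halts. ∎

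In particular, decidability of LTLf<sup>MT</sup> is not preserved when a theory is combined with a single uninterpreted unary predicate.

## 3 Systems and substitutions

**Free group actions.** The letters $F,F'$ denote free groups with a fixed finite basis of at least two letters. An *$F$-set* is a nonempty set with a right action of $F$. We regard it as a structure with terms $xw$, for $w\in F$, and as a graph with an edge from $x$ to $xa$ for each basis letter $a$.

Its *girth* is the least length of a nontrivial reduced word that fixes a point. A statement holds *for large girth* if it holds for all $F$-sets whose girth exceeds a bound computable from the data. Such sets have many elements.

A *fragment* is a finite subgraph of an $F$-set. Equivalently, it is a finite labelled graph in which each letter is a partial injection. Its *free completion* is the $F$-set obtained by attaching infinite trees in place of the missing edges. A fragment *supports* a true literal $x=yw$ or $x\ne yw$ if it contains $x$ and the path labelled $w$ from $y$. The literal then holds in every $F$-set containing the fragment.

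**Systems.** A *system* over $F$ is a finite directed graph whose vertices, called *locations*, have arities. Each edge has a first-order *guard* $\gamma(\bar x,\bar y)$ relating a tuple at its source to a tuple at its target. Some locations of arity 1 are initial, and some of arity 0 are final. A system *accepts $X$ from $x$* if it has a run in $X$ from an initial location with value $x$ to a final location. It *accepts $X$* if it does so from some $x$.

A formula $\phi$ in the signature of Theorem 1 yields a system $A_\phi$ over the free group on $a,b$. Its main locations are the subsets of the closure of $\phi$, and they store $c$ and the state variables. The initial edge copies $c$, guesses the first assignment and enters $\{\phi\}$.

At each main location we apply the tableau expansion rules of Geatti et al. [2022]. Every resulting poised label gives an edge to its set of obligations for the next state, guarded by its first-order formulas and keeping $c$ fixed. If the label has no $\mathsf X$-formula, it also gives an edge to the final location, with atoms evaluated as at the last state. Thus $A_\phi$ accepts $X$ from $x$ if and only if $\phi$ is satisfiable over $X$ with $c=x$.

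**Substitutions.** Suppose that the edges of a finite $F$-set $P$ are labelled by elements of a group. Let $\alpha(p,w)$ be the product of the labels along the path $w$ from $p$, where backward edges contribute inverses. The *holonomy* of a subgroup $V\le F$ at $p$ is
$$\{\alpha(p,v): v\in V,\ pv=p\}.$$
Holonomies at points of the same $V$-orbit are conjugate.

A homomorphism $\psi$ defined on a finite-index subgroup $N\le F$ *induces* a labelling of the coset space $N\backslash F$. Choose coset representatives $t_p$ and put $\alpha(p,w)=\psi(t_pwt_{pw}^{-1})$. The holonomy of $V$ at $p$ is then $\psi(N\cap t_pVt_p^{-1})$.

**Definition 1 (Substitution).** A *substitution* $\sigma=(P,\alpha)$ is a finite connected $F$-set labelled in a free group $F'$, such that the holonomy of $F$ is all of $F'$. It turns each $F'$-set $Y$ into the $F$-set
$$\sigma(Y)=Y\times P,\qquad (y,p)w=(y\,\alpha(p,w),\,pw).$$
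We call $p$ the *type* of $(y,p)$.

The condition on the holonomy says exactly that $\sigma(Y)$ is connected whenever $Y$ is. Substitutions compose. If $\sigma'=(P',\alpha')$, then $\sigma\sigma'$ has underlying set $\sigma(P')$ and labels $\alpha'(p',\alpha(p,w))$, and $(\sigma\sigma')(Y)=\sigma(\sigma'(Y))$.

For a finite quotient $Q$ of $F$, the *cover* $\sigma_Q$ is the substitution induced by the identity on the kernel of $F\to Q$. Every $\sigma_Q(Y)$ has girth at least that of $Q$. Since $F$ is residually finite, covers can impose any lower bound on the girth.

The *pullback* $A^\sigma$ of a system $A$ is the system over $F'$ that records the types of the stored values in its locations. An atom $x=x'w$ between variables of types $p,p'$ becomes $y=y'\alpha(p',w)$ if $p=p'w$, and false otherwise. A quantifier becomes a finite disjunction or conjunction over types, followed by a quantifier over $Y$. The runs of $A^\sigma$ on $Y$ correspond exactly to the runs of $A$ on $\sigma(Y)$.

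## 4 Settling a formula

The following theorem is the main step of the construction.

**Theorem 3.** *Given a system $A$, one can compute a substitution $\sigma=(P,\alpha)$, a point $p\in P$, and a true alternative among the following two.*

- (a) *$A$ accepts no set of the form $\sigma(Y)$.*
- (b) *For all $Y$ and all $y\in Y$, $A$ accepts $\sigma(Y)$ from $(y,p)$.*

**Reductions.** Let $\mathcal V$ be a finite family of finitely generated nonabelian subgroups of $F$. An $F$-set is *$\mathcal V$-open* if all orbits of all members of $\mathcal V$ are infinite. A substitution $\sigma$ *preserves* $\mathcal V$ if all holonomies of its members are nonabelian. We then write $\mathcal V^\sigma$ for the family of these holonomies. If $Y$ is $\mathcal V^\sigma$-open, then $\sigma(Y)$ is $\mathcal V$-open. Covers preserve every $\mathcal V$.

**Definition 2 (Reduction).** The pair $(A,\mathcal V)$ *reduces* to $(A',\mathcal V')$ via $\sigma$ if:

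1. whenever $A$ accepts $\sigma(Y)$, $A'$ accepts $Y$;
2. if $A'$ accepts some $\mathcal V'$-open set, then $A$ accepts some $\mathcal V$-open set.

Reductions compose. We will repeatedly use the following immediate fact.

> (†) If $\sigma$ preserves $\mathcal V$, and $A$ and $B$ accept the same sets $\sigma(Y)$, then $(A,\mathcal V)$ reduces to $(B^\sigma,\mathcal V^\sigma)$.

In particular, (†) applies with a cover whenever $A$ and $B$ agree for large girth.

**Rank.** A *cube* is a conjunction of literals $z=z'w$ and $z\ne z'w$. Its *classes* are the maximal sets of variables connected by equalities. Choose a representative in each class and use the equalities to express the other variables through it. For large girth, each literal within a class then has a fixed truth value.

If one of these literals is false, the cube is *inconsistent*. Otherwise it has a *solved form*: each variable is a fixed translate of its representative, and some disequalities hold between distinct representatives.

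To eliminate existential quantifiers from a cube, choose unquantified representatives where possible. Then delete all literals of the solved form that contain quantified variables. This is valid for large girth, since each disequality excludes one value. Hence, for large girth, every guard is equivalent to a disjunction of cubes.

The *rank* of a cube $\gamma(\bar x,\bar y)$ is the number of its classes that meet both $\bar x$ and $\bar y$. It counts the independent values carried across an edge. For large girth, the relational composition $\gamma;\delta$ of two cubes is false or a cube, and its rank is at most that of either factor. A system has *rank at most $k$* if all its guards are cubes of rank at most $k$. In a pullback we omit edges containing a false equality of types, and each remaining edge keeps its rank.

Fix $k\ge1$. An edge between locations of arity $k$ is *rigid* if its guard consists of equalities $y_i=x_iw_i$ for $i=1,\dots,k$, and disequalities $x_j\ne x_ih$ with $i\ne j$. Its *effect* is $(w_1,\dots,w_k)\in F^k$. A walk of rigid edges can be executed from $\bar x$ exactly when $\bar x$ satisfies a finite conjunction of such disequalities, called its *precondition*.

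In a system of rank at most $k$, a *core edge* is an edge lying on a directed cycle of edges of rank $k$. The system is *$k$-normal* if all core edges are rigid. Pullbacks of $k$-normal systems are $k$-normal. The *loop group* $S_\ell\le F^k$ consists of the effects of closed walks at $\ell$ along core edges, traversed in either direction. It is finitely generated. The system is *symmetric* if the converse of each core edge is also an edge.

**Two tools.** The first lemma gives finite order to chosen elements while preserving chosen subgroups.

**Lemma 1 (Filtering).** *Given a finite set $G\subseteq F$ and a family $\mathcal V$, one can compute a substitution $\sigma$ preserving $\mathcal V$, and $n\ge1$, such that $g^n$ acts trivially on every $\sigma(Y)$ for all $g\in G$.*

The second lemma moves several variables to prescribed positions with a single word.

**Lemma 2 (Gluing).** *Let $K$ be a fragment of a $\mathcal V$-open $F$-set. Let $U$ be a finitely generated nonabelian free group, and let $\pi_1,\dots,\pi_m:U\to F$ be injective homomorphisms with images in $\mathcal V$. Let $\bar x,\bar y\in K^m$ satisfy $x_j\ne x_ih$ and $y_j\ne y_ih$ whenever $i\ne j$ and $\pi_j=h^{-1}\pi_ih$. Then there are $w\in U$ and a $\mathcal V$-open $F$-set containing $K$ in which $x_i\pi_i(w)=y_i$ for all $i$.*

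**Lowering the rank.** We lower the rank in four steps, all of which are effective.

**Lemma 3 (Normal form).** *For $k\ge1$, a system of rank at most $k$ agrees, for large girth, with a $k$-normal system. For large girth, a system of rank $0$ accepts either every $F$-set or none, and one can decide which.*

**Lemma 4 (Symmetry).** *If $A$ is $k$-normal, then $(A,\mathcal V)$ reduces to a pair whose system is $k$-normal and symmetric, and has only trivial or nonabelian loop groups.*

To use Lemma 2 we need loops along which the guards cannot fail.

**Definition 3 (Corridor).** A *corridor* at a location $\ell$ of arity $k$ is a pair $(U,\delta)$ such that:

1. $U\le F^k$ is a finitely generated nonabelian free group, each of whose $k$ projections is trivial or injective;
2. $\delta(\bar x)$ is a conjunction of disequalities between distinct variables;
3. in every $F$-set, if $s\in U$ and both $\delta(\bar x)$ and $\delta(\bar xs)$ hold, there is a run from $(\ell,\bar x)$ to $(\ell,\bar xs)$.

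**Lemma 5 (Corridors).** *Let $A$ be $k$-normal and symmetric, with only trivial or nonabelian loop groups. For some cover $\sigma$, every location of $A^\sigma$ with nontrivial loop group has a corridor.*

**Lemma 6 (Rank reduction).** *Let $A$ be $k$-normal, with a given corridor at every location with nontrivial loop group. Then $(A,\mathcal V)$ reduces to a pair whose system has rank at most $k-1$.*

With these lemmas we can prove the theorem.

*Proof of Theorem 3.* Replace the guards by disjunctions of cubes, split the edges accordingly, and pull back along a cover of sufficient girth. It suffices to prove the theorem for the resulting system, and then compose with the cover. So assume that the guards of $A$ are cubes.

By Lemmas 3–6 and (†), the pair $(A,\{F\})$ reduces, via a computable $\tau$, to a pair $(A',\mathcal V')$ of rank $0$ over some $F'$. If $A'$ accepts no set of large girth, then (a) holds for $\tau$ composed with a suitable cover.

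Otherwise $A'$ accepts $F'$ itself, which is $\mathcal V'$-open. Hence $A$ accepts an $F$-set whose orbits are all infinite. Let $K$ be a fragment supporting an accepting run. Lemma 2, with $m=1$ and $U=F$, lets us join the components of $K$ one at a time. So we may take $K$ connected and contained in an infinite orbit.

If $F$ has rank $r$, the number of edges missing from $K$ is $r|V(K)|-|E(K)|\ge1$. Attaching a new leaf raises this number by $r-1$, so we may assume it is at least two. A fragment and a run with these properties can now be found by exhaustive search.

Complete each partial injection of $K$ to a permutation of its vertices, obtaining $P$. Label the edges of $K$ by $1$ and the added edges by distinct free generators. Since $K$ is connected and spans $P$, this is a substitution $\sigma$. For every $y\in Y$, the set $\{y\}\times P$ carries a copy of $K$ in $\sigma(Y)$. Thus (b) holds, with $p$ the starting point of the run. ∎

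## 5 The decision procedure

We now settle all formulas in turn.

*Proof of Theorem 1.* Let $F$ be free on $a,b$, and let $\phi_1,\phi_2,\dots$ be an effective list of all formulas. We compute substitutions $\tau_i=(P_i,\alpha_i)$ with labels in free groups $F_i$, points $p_i\in P_i$, and truth values $\beta_i$, such that for $i\ge1$:

> (∗) For all $Y$ and $y\in Y$, $\phi_i$ is satisfiable over $\tau_i(Y)$ with $c=(y,p_i)$ if and only if $\beta_i$ is true.

Let $\tau_0$ be given by Lemma 1 for $G=\{a,b\}$, and choose any $p_0\in P_0$. At stage $i$, pull $A_{\phi_i}$ back along $\tau_{i-1}$, keeping as initial only the location of type $p_{i-1}$. Theorem 3 gives $\sigma$ and $p$. Let $\beta_i$ be true in case (b) and false in case (a).

Let $Q$ be a quotient of order 2 of the group in which $\sigma$ is labelled. Put
$$\tau_i=\tau_{i-1}\,\sigma\,\sigma_Q,\qquad p_i=(1,p,p_{i-1}).$$
Then (∗) holds and $|P_i|\ge2^i$.

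Let $N_i$ be the stabilizer of $p_i$, and let $\psi_i=\alpha_i(p_i,\cdot)$, a homomorphism from $N_i$ onto $F_i$. By the definition of composition,
$$\ker\psi_i\le\ker\psi_{i+1}\le N_{i+1}\le N_i .$$
Put $H=\bigcap_iN_i$, so that $\ker\psi_i\le H\le N_i$ for all $i$. Let $M$ be the coset space $H\backslash F$ with $c=H$. It maps onto every $P_i$, so it is infinite.

Let $Y_i=\psi_i(H)\backslash F_i$, with base point $y_i=\psi_i(H)$. The set $\tau_i(Y_i)$ is connected, and the stabilizer of $(y_i,p_i)$ is $\psi_i^{-1}(\psi_i(H))=H$. Hence $M$ is isomorphic to $\tau_i(Y_i)$ with $c=(y_i,p_i)$, for every $i$.

By (∗), $\phi_i$ is satisfiable over $M$ exactly when $\beta_i$ is true. The decision procedure therefore runs the first $i$ stages and returns $\beta_i$.

The case $i=0$ shows that $a$ and $b$ have finite order on $M$. Their inverses are thus given by terms, and $M$ is term-generated. Equality of ground terms is an instance of satisfiability, so $M$ is computable.

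Finally, let $D_j$ be $P_j$ with $c=p_j$. For $j\ge i$, it has the form $\tau_i(Y)$ with $c$ of type $p_i$. So it is term-generated and agrees with $M$ on $\phi_i$. Consequently, $\phi_i$ is satisfiable modulo $\{D_j : j\ge0\}$ if and only if $\beta_i$ is true or $\phi_i$ is satisfiable over one of $D_0,\dots,D_{i-1}$. The latter is a finite reachability problem. ∎

## 6 Conclusions

We showed that LTLf<sup>MT</sup> can be decidable over a theory of unary functions in which a process can reach infinitely many records from a single one. Failure of local finiteness forces undecidability when there is only one function, or when enough uninterpreted predicates are available to mark a path. In general it does not.

Our structure is obtained by diagonalization, and the procedure is not meant to be practical. We do not know whether there is a finitely axiomatizable example, or one with an elementary decision procedure. The proof also does not cover branching-time properties, in which reachability is nested under negation.

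## References

- B. Baumslag and S. J. Pride. Groups with two more generators than relators. *J. London Math. Soc.*, 17, 1978.
- M. Bojańczyk, L. Segoufin, and S. Toruńczyk. Verification of database-driven systems via amalgamation. In *PODS*, 2013.
- M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, and A. Rivkin. SMT-based verification of data-aware processes: a model-theoretic approach. *Math. Struct. Comput. Sci.*, 30, 2020.
- S. A. Cook and C. W. Rackoff. Space lower bounds for maze threadability on restricted machines. *SIAM J. Comput.*, 9, 1980.
- J. D. Dixon. Most finitely generated permutation groups are free. *Bull. London Math. Soc.*, 22, 1990.
- L. Geatti, A. Gianola, and N. Gigante. Linear temporal logic modulo theories over finite traces. In *IJCAI*, 2022.
- L. Geatti, A. Gianola, N. Gigante, and S. Winkler. Decidable fragments of LTLf modulo theories. In *ECAI*, 2023. arXiv:2307.16840.
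- A. Gianola, M. Montali, and S. Winkler. Linear-time verification of data-aware processes modulo theories via covers and automata. In *AAAI*, 2024. arXiv:2310.12180.
- A. Gianola, M. Montali, and S. Winkler. Monitoring data-aware temporal properties. arXiv:2605.14666, 2026.
- M. Hall, Jr. Coset representations in free groups. *Trans. Amer. Math. Soc.*, 67, 1949.
- M. Hofmann and R. Ramyaa. Power of nondeterministic JAGs on Cayley graphs. arXiv:1310.8317, 2013.
- M. Hull and D. Osin. Transitivity degrees of countable groups and acylindrical hyperbolicity. *Israel J. Math.*, 216, 2016.
- M. Lackenby. Adding high powered relations to large groups. *Math. Res. Lett.*, 14, 2007.
- W. Magnus. On a theorem of Marshall Hall. *Ann. of Math.*, 40, 1939.
- U. Mathur, D. Mestel, and M. Viswanathan. The decision problem for regular first-order theories. arXiv:2410.17185, 2024.
- A. Yu. Olshanskii and D. V. Osin. Large groups and their periodic quotients. *Proc. Amer. Math. Soc.*, 136, 2008.
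- A. P. Stolboushkin and M. A. Taitslin. Deterministic dynamic logic is strictly weaker than dynamic logic. *Information and Control*, 57, 1983.

## A Proofs

### Filtering

We use two classical theorems.

- Every finitely generated subgroup of $F$ is a free factor, and hence a retract, of a finite-index subgroup [Hall, 1949].
- Let $N$ be free of finite rank, and send its $i$-th basis element to the affine map $x\mapsto t_ix+s_i$, where the $t_i,s_i$ are indeterminates. The kernel is the second derived subgroup $N''$ [Magnus, 1939].

*Proof of Lemma 1.* Assume that $1\notin G$ and $F\in\mathcal V$. We construct a substitution in which every $\langle g\rangle$, for $g\in G$, has trivial holonomies, and every $V\in\mathcal V$ has nonabelian holonomies. Then $n=|P|!$ works. These conditions are decidable, so it is enough to prove existence.

*Step 1: labels in $\mathbb Z$.* For each $\langle g\rangle$ and each $V$, choose a finite-index subgroup that retracts onto it. Let $N_0$ be a normal finite-index subgroup of $F$ contained in all of them. Composing the retractions with abelianization shows that the image of $\langle g\rangle\cap N_0$ in $N_0/N_0'$ is nonzero, and that the image of $V\cap N_0$ has rank at least two. The same holds for their conjugates in $F$, which fall into finitely many $N_0$-conjugacy classes.

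Choose a representative $W$ of each class. If $W$ is cyclic, let $g_W$ generate $W\cap N_0$, so that $g_W\notin N_0'$. Otherwise let $z_W=[u,v]$, where $u,v\in W\cap N_0$ are independent in $N_0/N_0'$. This commutator is nontrivial in the free nilpotent quotient of class two, so $z_W\notin N_0''$.

In the Magnus representation of $N_0$, each $g_W$ has slope different from $1$, and each $z_W$ is a nonzero translation. These conditions say that finitely many Laurent polynomials are nonzero. They therefore survive some specialization of the $t_i$ to roots of unity and of the $s_i$ to integers. After this specialization, each $g_W$ is a rotation of finite order.

Let $N$ be the finite-index subgroup of $N_0$ consisting of the elements of slope $1$. It maps onto a finitely generated free abelian group of translations. Its intersection with any conjugate of $\langle g\rangle$ has finite, and hence trivial, image. The $N_0$-conjugates of the $z_W$ lie in $N$ and give finitely many nonzero translations. Compose with a homomorphism to $\mathbb Z$ that vanishes on none of these.

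We obtain an induced labelling $\chi$ of $P_0=N\backslash F$ in $\mathbb Z$. All holonomies of each $\langle g\rangle$ are zero, and all holonomies of each $V$ are nonzero.

*Step 2: labels in a free product.* Let $T=\mathbb Z\times P_0$, with $(i,p)w=(i+\chi(p,w),pw)$, and call $i$ the *level*. With $n_0=|P_0|!$, each $g^{n_0}$ acts trivially on $T$.

For $V\in\mathcal V$ and $p\in P_0$, the stabilizer of $p$ in $V$ is nonabelian. So it contains $z_{V,p}\ne1$ with $\chi(p,z_{V,p})=0$. It also contains $y_{V,p}$ with $\chi(p,y_{V,p})\ne0$. Let $Z$ be the finite set of edges of $T$ on the closed paths $z_{V,p}$ from $(0,p)$.

Label the edges of $Z$ in a finite group $\Lambda$ so that all these closed paths have nontrivial labels. To do so, first give each edge its own free generator. The paths are reduced, so their labels are nontrivial. Then pass to a finite quotient in which they remain nontrivial.

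Take a large odd prime $\nu$, and let $P_1=(\mathbb Z/\nu)\times P_0$ be the corresponding quotient of $T$. Label $P_1$ in $\Lambda*\langle\theta\rangle$, where $\theta$ has infinite order, as follows.

- The edges of $Z$ keep their labels.
- An edge crossing level $\nu/2$ modulo $\nu$ gets $\theta$ if it crosses upwards and $\theta^{-1}$ if it crosses downwards.
- Every other edge gets $1$.

For large $\nu$ this is well defined, and no path labelled $g^{n_0}$ contains both an edge of $Z$ and a crossing edge. The exponent sum of $\theta$ on a closed path $w$ at $(i,p)$ is $\chi(p,w)/\nu$. Hence every path $g^{n_0}$ has its label in $\Lambda$, and all holonomies of $\langle g\rangle$ are finite.

For large $\nu$, the element $y_{V,p}$ acts transitively on $(\mathbb Z/\nu)\times\{p\}$. So $P_1$ is connected, and every $V$-orbit contains a point $(0,p)$. The holonomy $L$ of $V$ at that point contains some $\lambda\in\Lambda\setminus\{1\}$. It also contains the label $\mu$ of $y_{V,p}^{\nu}$, whose exponent sum is nonzero.

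Let $\Phi$ be the kernel of the retraction $\Lambda*\langle\theta\rangle\to\Lambda$ that kills $\theta$. It is free and has finite index. Suppose that $L\cap\Phi$ is abelian, and hence cyclic. It contains $\mu^{|\Lambda|}$, so the exponent sum is injective on it. Conjugation by $\lambda$ preserves both $L\cap\Phi$ and the exponent sum, so $\lambda$ commutes with $\mu^{|\Lambda|}\notin\Lambda$. This is impossible in a free product. Thus $L\cap\Phi$ is nonabelian.

*Step 3: labels in a free group.* Let $\psi$ be the homomorphism given by the labels on the stabilizer of a point of $P_1$. Restrict it to $N_1=\psi^{-1}(\Phi)$, and put $F'=\psi(N_1)$. In the induced labelling of $N_1\backslash F$, each holonomy is conjugate in $\Lambda*\langle\theta\rangle$ to the intersection of $\Phi$ with a holonomy in $P_1$. It is therefore trivial for each $\langle g\rangle$ and nonabelian for each $V$. In particular, $F'$ is a nonabelian free group of finite rank, and we have the required substitution. ∎

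### Gluing

Write $\partial F$ for the Cantor space of infinite reduced words. A nontrivial element $t$ fixes exactly two points $t^{\pm\infty}$, and $t^n\xi\to t^{+\infty}$ for $\xi\ne t^{-\infty}$. The points $t^{+\infty}$ are dense.

An injective homomorphism $\pi:U\to F$ of finitely generated free groups is a quasi-isometric embedding. This has two standard consequences [Bridson and Haefliger, 1999, Chapter III.H].

- It extends to a continuous equivariant injection $U\cup\partial U\to F\cup\partial F$.
- There is a constant $C$ such that, if $t$ is a prefix of $\xi\in\partial U$, then $\pi(t)$ is within distance $C$ of a prefix of $\pi(\xi)$.

*Proof of Lemma 2.* Let $X$ be the free completion of $K$. It maps equivariantly to the given $F$-set by a map fixing $K$. So $X$ is $\mathcal V$-open and satisfies the assumed disequalities. A reduced ray starting in $K$ either stays in $K$, or leaves it once and converges to an end of one of the attached trees.

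*Step 1: most rays escape.* Let $z\in K$, and let $\pi:U\to F$ be injective, with all orbits of $\pi(U)$ infinite. For $\xi\in\partial U$, let $e_{z,\pi}(\xi)$ be the end reached by the ray labelled $\pi(\xi)$ from $z$, if that ray leaves $K$. The domain of $e_{z,\pi}$ is open.

To see that it is dense, let $t$ be a nonempty reduced word of $U$. Choose one sign for each basis letter, in agreement with the last letter of $t$, and let $S$ be the monoid generated by the signed letters. Every $ts$ with $s\in S$ is reduced. The set $z\pi(tS)$ is infinite, since otherwise the generators of $S$ would permute it and it would be a finite orbit. So some $z\pi(ts)$ is at distance greater than $C$ from $K$. Every $\xi$ with prefix $ts$ is then in the domain.

The prefix after which the ray leaves $K$ is locally constant in $\xi$. Hence $e_{z,\pi}$ is continuous and locally injective. The points of its domain at which it avoids a given finite set of ends therefore form an open dense set.

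*Step 2: most rays separate.* Write $e_i=e_{x_i,\pi_i}$. Suppose that $e_i=e_j$ on a nonempty open set $O$, with $i\ne j$. After shrinking $O$, the two rays leave $K$ through the same edge, after fixed prefixes $q_i$ and $q_j$, and coincide from there on. With $h=q_iq_j^{-1}$ we get
$$x_j=x_ih,\qquad \pi_j(\xi)=h^{-1}\pi_i(\xi)\quad\text{for all }\xi\in O.$$

Let $t\in U$ be such that $O\cap t^{-1}O$ is nonempty, and hence infinite. For $\xi$ in this set,
$$\pi_j(t)\,\pi_j(\xi)=\pi_j(t\xi)=h^{-1}\pi_i(t)h\,\pi_j(\xi).$$
Two elements of $F$ that agree on infinitely many boundary points are equal. So $\pi_j(t)=h^{-1}\pi_i(t)h$.

Now fix $t$ with $t^{+\infty}\in O$. For any $g\in U$ and large $n$, the argument applies to both $t^n$ and $t^ng$. Thus the identity holds for $g$, and $\pi_j=h^{-1}\pi_ih$. This contradicts the hypothesis on $\bar x$.

So $e_i\ne e_j$ on an open dense set, and the same holds for $\bar y$. Together with Step 1, this gives $\xi,\eta\in\partial U$ such that the rays $\pi_i(\xi)$ from $x_i$ and $\pi_i(\eta)$ from $y_i$ converge to $2m$ distinct ends. Call them the *main rays*. Enlarge $K$ by initial segments of them, so that they leave $K$ through distinct edges. This does not change $X$.

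*Step 3: joining the rays.* For each $V\in\mathcal V$, choose a conjugate $V^*$ whose boundary in $\partial F$ contains three words with distinct first letters. It is obtained by moving the centre of a tripod of boundary points of $V$ to the identity. In any $F$-set, $V$ has a finite orbit if and only if $V^*$ has one.

For each $z\in K$ and each $V$, Step 1 applied to the inclusion of $V^*$ gives a ray from $z$, labelled by a point of $\partial V^*$, whose end differs from those of the main rays. Call these finitely many rays *reserved*. Choose $d$ so large that, after $d$ steps, each main ray is outside $K$ and has parted from every reserved ray.

Let $A_i$ and $B_i$ be the prefixes of length $d$ of $\pi_i(\xi)$ and $\pi_i(\eta)$. Choose a reduced word $w\in U$ that begins with a long prefix of $\xi$ and whose inverse begins with a long prefix of $\eta$. By continuity, each $\pi_i(w)$ has a reduced form $A_iC_iB_i^{-1}$ with $C_i$ nonempty.

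Form $K'$ from $K$ by adding the first $d$ edges of each main ray and, for each $i$, a fresh path labelled $C_i$ from $x_iA_i$ to $y_iB_i$. These endpoints are distinct leaves and the words are reduced, so $K'$ is a fragment. In its free completion $X'$ we have $x_i\pi_i(w)=y_i$ for all $i$.

*Step 4: openness.* Suppose that $z\in X'$ has a finite $V^*$-orbit. Every ray from $z$ labelled by a point of $\partial V^*$ returns infinitely often to a bounded neighbourhood of that orbit. So none of these rays takes a tree edge leading away from $K'$.

Three of them have distinct first letters. Hence $z$ lies in $K'$ and has degree at least three there, which forces $z\in K$. But the reserved ray for $z$ and $V$ leaves $K'$, a contradiction. So $X'$ is $\mathcal V$-open. ∎

### Lowering the rank

*Proof of Lemma 3.* We work with large girth and discard inconsistent guards. Let $e,f$ be consecutive edges with guards $\gamma_e(\bar x,\bar y)$ and $\gamma_f(\bar y,\bar z)$. Call the pair *tight* if $\gamma_e\land\gamma_f$ is consistent and has $k$ classes meeting both $\bar x$ and $\bar z$. Call these classes *threads*.

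Each thread contains a class of $\gamma_e$ meeting $\bar x$ and $\bar y$, and a class of $\gamma_f$ meeting $\bar y$ and $\bar z$. There are at most $k$ classes of either kind, so both correspondences are bijections. Every other class of $\gamma_e\land\gamma_f$ that meets $\bar y$ is therefore contained in $\bar y$. Call such a class *loose*.

Let $k\ge1$. Keep the old locations. For each tight pair and each ordering of its threads, add a location $[e,f]$ of arity $k$. Choose a representative in $\bar y$ for each thread and each loose class. Let $\eta_{ef}(\bar t,\bar y)$ be the conjunction of equalities saying that $t_i$ is the representative of the $i$-th thread, and that each variable of $\bar y$ is the prescribed translate of its representative.

The new system has the following edges, where $^{-1}$ denotes the converse relation.

1. All old edges of rank less than $k$, and the compositions of consecutive pairs that are not tight.
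2. An edge $\gamma_e;\eta_{ef}^{-1}$ from the source of $e$ to $[e,f]$.
3. An edge $\eta_{ef};\gamma_f;\eta_{fg}^{-1}$ from $[e,f]$ to $[f,g]$, when the two orderings correspond through the classes of $\gamma_f$.
4. An edge $\eta_{ef};\gamma_f;\gamma_g$ from $[e,f]$ to the target of $g$, when $(f,g)$ is not tight.

All edges have rank at most $k$, and those entering old locations have rank less than $k$. So core edges are of the third kind. Their classes pair each $t_i$ with the $i$-th target variable, so their solved forms are rigid. The new system is thus $k$-normal.

An old accepting run is translated from left to right, staying in the new locations as long as consecutive pairs are tight. Its last edge has rank $0$, so the translation ends in the same final location.

Conversely, consider a stretch of a new run through new locations. The stored values determine all variables in threads. The literals of the old guards that involve no loose variable hold for these values. Choose the representatives of the loose classes along the stretch one at a time.

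Literals within a loose class hold by consistency. Every other literal involving the class is a disequality in one of the two adjacent guards, so only boundedly many values are excluded. The choices can therefore be made, and they give an old run.

For $k=0$, each class lies within the variables of one location. The same choices show that the system accepts exactly when it has a path from an initial to a final location whose edges and consecutive pairs are all consistent. This condition is decidable and independent of the $F$-set. ∎

*Proof of Lemma 4.* For each core edge $e$, choose a closed directed walk $\omega_e$ of core edges that begins with $e$. Let $G$ contain all coordinates of the effects of these walks. For each abelian loop group, also put in $G$ a generator of each of its projections, which are cyclic. For each nonabelian loop group, choose a nonabelian projection. Apply Lemma 1 to $G$ and to $\mathcal V$ enlarged by these projections, obtaining $\sigma$ and $n$.

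Form $B$ by replacing each core edge $e$ with the following edges.

- The edge $e^+$, which is $e$ restricted to the precondition of $\omega_e^n$.
- The converse of $e^+$.
- For each disequality $x_j\ne x_ih$ of that precondition, the edge $e$ restricted to $x_j=x_ih$. It has rank $k-1$.

The edges of the first and third kinds together define the same relation as $e$. On $\sigma(Y)$, the walk $\omega_e^n$ returns to its starting tuple. So the converse of $e^+$ is simulated in $A$ by the rest of that walk. Hence $A$ and $B$ accept the same sets $\sigma(Y)$, and (†) applies.

The system $B$ is $k$-normal and symmetric, with the same loop groups as $A$. Its pullback is also $k$-normal and symmetric. The loop group at $(\ell,\bar p)$ is
$$\{(\alpha(p_1,s_1),\dots,\alpha(p_k,s_k)) : s\in S_\ell,\ \bar ps=\bar p\}.$$

If $S_\ell$ is abelian, each $s_i^n$ acts trivially on $\sigma(F')$. So $\alpha(p_i,s_i)^n=1$, and this group is trivial because $F'$ is torsion-free. Otherwise, one of its projections has finite index in a holonomy of the chosen projection of $S_\ell$. That holonomy is a nonabelian free group, so the loop group is nonabelian. ∎

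*Proof of Lemma 5.* Trivial loop groups stay trivial under pullback, so let $S_\ell$ be nonabelian. Two noncommuting elements of a free group freely generate a subgroup. Hence two noncommuting elements of $S_\ell$ generate a free group on which each projection is injective or has abelian image. Choose noncommuting $u,v$ in its commutator subgroup. On $U_1=\langle u,v\rangle$, each projection is injective or trivial.

By symmetry, $u$ and $v$ are effects of directed closed walks at $\ell$. Let $E$ be the set of disequalities $x_j\ne x_ih$ in their preconditions. Call one *locked* if $hs_j=s_ih$ for both $s=u$ and $s=v$. The truth of a locked disequality is invariant under $U_1$ in every $F$-set.

For each unlocked disequality, choose $s\in\{u,v\}$ with $hs_j\ne s_ih$. Roots are unique in a free group, so $hs_j^n\ne s_i^nh$ for all $n\ge1$. Choose a finite quotient $Q$ of $F$ in which these inequalities persist for $1\le n\le2|E|$. One quotient can serve all locations. Let $\sigma=\sigma_Q$.

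Fix $\bar q\in Q^k$, and let $O$ be its $U_1$-orbit. Call $\bar r\in O$ *bad* if it violates an unlocked disequality in $Q$, and *good* otherwise. If $\bar r$ and $\bar rs^n$ violate the same unlocked disequality, then $hs_j^n=s_i^nh$ in $Q$. So the set of points violating it has $2|E|+1$ pairwise disjoint translates in $O$. It follows that fewer than half the points of $O$ are bad.

Draw edges labelled $u$ and $v$ from each good $\bar r$ to $\bar ru$ and $\bar rv$. The resulting graph on $O$ has more edges than vertices, and so does one of its components. Choose a vertex $\bar qt$ of that component, with $t\in U_1$. The closed paths at this vertex, with edges traversed in either direction, spell a finitely generated nonabelian subgroup $U_0\le U_1$.

Consider a tuple of type $\bar qt$ in some $\sigma(Y)$ that satisfies the locked disequalities. Every tuple of good type in its $U_1$-orbit satisfies all of $E$. So each edge of the component can be executed forwards and, by symmetry, backwards. Every element of $U_0$ can therefore be executed from the given tuple.

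Let $\delta$ consist of the locked disequalities and the precondition of a closed walk with effect $t$. Suppose that $\bar x$ has type $\bar q$, that $s=ts_0t^{-1}$ with $s_0\in U_0$, and that $\delta(\bar x)$ and $\delta(\bar xs)$ hold. Then there is a run
$$\bar x\ \longrightarrow\ \bar xt\ \longrightarrow\ \bar xts_0=\bar xst\ \longrightarrow\ \bar xs,$$
whose last part reverses the walk for $t$.

The group $tU_0t^{-1}$ fixes $\bar q$, and each $\alpha(q_i,\cdot)$ is injective on the stabilizer of $q_i$. So the image of $tU_0t^{-1}$ under these maps, together with the pullback of $\delta$, is a corridor at $(\ell,\bar q)$. ∎

*Proof of Lemma 6.* Let $\ell$ have a nontrivial loop group and a corridor $(U,\delta)$. Let $I$ be the nonempty set of coordinates whose projection $\pi_i$ is injective on $U$. For distinct $i,j\in I$, there is at most one $h$ with $\pi_j=h^{-1}\pi_ih$, and one can decide whether it exists and find it. When it exists, add $x_j\ne x_ih$ to $\delta$. The pair remains a corridor.

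Move the outgoing edges of $\ell$ to a new location $\ell'$, and connect $\ell$ to $\ell'$ by the following edges.

- A *jump*, with guard $\delta(\bar x)\land\delta(\bar y)\land\bigwedge_{i\notin I}y_i=x_i$.
- For each disequality $x_j\ne x_ih$ of $\delta$, an edge with guard $\bar y=\bar x\land x_j=x_ih$.

All these edges have rank less than $k$, and their union contains the identity relation. Let $B$ be the result of doing this at every such $\ell$. Then $B$ accepts every set that $A$ accepts. Let $\mathcal V'$ be $\mathcal V$ together with all the groups $\pi_i(U)$, for $i\in I$.

Suppose that $B$ accepts a $\mathcal V'$-open set, and take a fragment $K$ supporting the run. For a jump from $\bar x$ to $\bar y$, apply Lemma 2 to the coordinates in $I$. We obtain a $\mathcal V'$-open set containing $K$, and $w\in U$ with $\bar xw=\bar y$. The coordinates outside $I$ agree because their projections are trivial.

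The whole run, including $\delta(\bar x)$ and $\delta(\bar y)$, remains valid in the new set. By Definition 3, the jump can be replaced by a run of $A$. Enlarge $K$ to support this run too, and continue with the next of the original jumps. After finitely many steps, $A$ accepts a $\mathcal V'$-open set. So $(A,\mathcal V)$ reduces to $(B,\mathcal V')$ via the identity substitution.

A closed walk of edges of rank $k$ in $B$ avoids all the split locations. It therefore consists of core edges of $A$ at locations with trivial loop group, and it returns to its starting tuple. Hence, in a shortest accepting run of $B$, a block of consecutive edges of rank $k$ repeats no location. Each maximal such block is followed by an edge of smaller rank, since the last edge of the run has rank $0$.

Let $n$ be the number of locations of $B$. Take as edges the compositions of all walks of at most $n$ edges whose last edge has rank less than $k$. The resulting system has rank at most $k-1$ and agrees with $B$ for large girth. An application of (†) completes the reduction. ∎
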